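# On the Optimal Hölder Exponent of Adaptive Pooling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The separation quality of a random multiset network can be measured by its lower-Hölder exponent in expectation. Summation of ReLU features has exponent $3/2$, while sorting has the ideal exponent $1$. Adaptive ReLU, which pools once to position its bias and then pools again, also has exponent $3/2$. This leaves open whether adaptivity is of any use in the worst case.

We determine how much it is worth. Consider ReLU networks on multisets of size $n$ which pool $R$ times, each time retaining the sum and the $k$ largest values of every channel. Put $N=\lceil n/(2k+1)\rceil$ and suppose $N\geq 2$. We prove that for $R\le N$, the infimum of the exponent over all widths and all bounded parameter distributions is
$$1+\frac{N-R}{2(N-1)}.$$
An explicit network with five channels per round attains it up to logarithmic factors. For $k\geq1$, we also prove that the exponent $1$ is attained exactly when $R\geq\lfloor n/(k+1)\rfloor$. Thus sum and max pooling become almost Lipschitz after $\lceil n/3\rceil$ rounds, but Lipschitz only after $\lfloor n/2\rfloor$. The same formulas govern how well message passing networks encode node neighborhoods.

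## 1 Introduction

Neural networks for multisets and graphs access their input through pooling, usually summation (Zaheer et al., 2017), maximization (Qi et al., 2017), or several such operations together (Corso et al., 2020). Whether pooling loses information is a well-studied question. A sum of analytic features can be injective on multisets, while a sum of piecewise linear features cannot, and neither is bi-Lipschitz (Amir et al., 2023). Bi-Lipschitz embeddings can be obtained by sorting (Balan et al., 2022).

Davidson & Dym (2025) introduced a finer scale for comparing these models. A random network is $\alpha$ *lower-Hölder in expectation* if inputs at distance $\epsilon$ have outputs at root mean square distance at least $c\epsilon^\alpha$. They showed that ReLU summation has $\alpha=3/2$. The loss arises because $\{\!\{0,0\}\!\}$ and $\{\!\{-\epsilon,\epsilon\}\!\}$ are separated only by a bias in $(-\epsilon,\epsilon)$. They then proposed *adaptive ReLU*, which computes the minimum and maximum of the input and draws the bias between them. This handles the pair above, but the loss returns for
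$$\{\!\{-1,0,0,1\}\!\}\quad\text{and}\quad\{\!\{-1,-\epsilon,\epsilon,1\}\!\}.$$

A different adaptive rule handles this second pair too: put the bias at the mean of the non-extreme points. More points can defeat that rule, and another pooling round can repair it again. This suggests our question:

*What is the best exponent achievable by a ReLU network with a given number of pooling rounds, if both the architecture and the distribution of its parameters may be chosen freely?*

**Main results: multisets.** We answer this question for pooling which returns the sum and the $k$ largest values of each channel. This family contains ReLU summation, adaptive ReLU and sorting. We show that the optimal exponent decreases linearly with the number of rounds, from $3/2$ after one round to $1$ after $\lceil n/(2k+1)\rceil$ rounds (Theorems 3.1 and 3.2).

In particular, adaptive ReLU is not optimal among two-round models for any $n\geq4$. However, for fixed $k$, an improvement over $3/2$ which does not vanish as $n$ grows requires linearly many rounds. Any improvement also requires a departure from the usual independent initialization of biases (Proposition 3.3).

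When max pooling is available we find a second threshold. There is a long range of depths at which every exponent above $1$ is achievable but $1$ is not, and we locate the end of this range exactly (Theorem 3.4). Table 1 lists some special cases.

| Pooling | Rounds | Optimal exponent |
|---|---|---|
| sum | $R=1$ | $3/2$ |
| sum | $R\le n$ | $1+\frac{n-R}{2(n-1)}$ |
| sum and max | $R=2$ | $\frac32-\frac1{2(\lceil n/3\rceil-1)}$ |
| sum and max | $\lceil n/3\rceil\le R<\lfloor n/2\rfloor$ | $1$, not attained |
| sum and max | $R\geq\lfloor n/2\rfloor$ | $1$, attained |

*Table 1: Infimum of the lower-Hölder exponent for multisets of size $n\geq4$, with $p=2$.*

**Main results: MPNNs.** For message passing neural networks (MPNNs), Davidson & Dym showed that the exponent of ReLU summation grows with depth, when the metric is deepened along with the network. We hold the metric fixed at the tree distance of depth one, and allow messages to depend on their receiver. The optimal exponent then decreases with depth according to the formulas above, with $n$ the maximal degree (Theorem 4.1).

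**Notation.** $\mathcal S_{=n}(\Omega)$ is the space of multisets of $n$ points in $\Omega$, with the Wasserstein distance
$$W_1(X,Y)=\min_{\pi\in S_n}\sum_i\|x_i-y_{\pi(i)}\|.$$
The choice of norms affects only constants. We write $u\sim A$ for a uniform sample from $A$.

## 2 General framework

### 2.1 Hölder stability in expectation

**Definition 2.1** (Davidson & Dym, 2025). Let $p\geq1$, and let $f(X;w)$ be a function on a pseudometric space, with a random parameter $w$. It is *$\alpha$ lower-Hölder in expectation* if, for some $c>0$,
$$\mathbb E_w\|f(X;w)-f(Y;w)\|^p\geq c\cdot \mathrm{dist}(X,Y)^{\alpha p}\qquad\text{for all }X,Y.$$
When $\alpha=1$ it is *lower Lipschitz in expectation*. It is *uniformly Lipschitz* if the maps $f(\cdot;w)$ share a Lipschitz constant.

### 2.2 Adaptive pooling models

Given a multiset of vectors, $\mathrm{pool}_k$ returns, for each coordinate, the sum and the $k$ largest values in decreasing order, counted with multiplicity. If there are fewer than $k$ values, the list is padded with zeros.

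**Definition 2.2.** A *$(k,R)$-model* is a parametric function $f(X;w)=\psi(s_1,\dots,s_R)$, where
$$s_r=\mathrm{pool}_k\{\!\{\phi_r(x,s_1,\dots,s_{r-1})\mid x\in X\}\!\},\qquad r=1,\dots,R.$$
Here $\phi_1,\dots,\phi_R,\psi$ are ReLU multilayer perceptrons of any fixed sizes. The vector $w$ of all their weights and biases may have any distribution with bounded support. We call $(s_1,\dots,s_R)$ the *transcript* of $X$.

ReLU summation is a $(0,1)$-model, adaptive ReLU is a $(1,2)$-model, and the sort-based embedding is an $(n,1)$-model. A ReLU Deep Sets network with $R-1$ equivariant layers and a sum readout is a $(0,R)$-model. Allowing max pooling as well gives a $(1,R)$-model.

Every $(k,R)$-model is uniformly Lipschitz, since its weights are bounded. Some such normalization is needed, as otherwise a heavy-tailed rescaling of the output would inflate the expectation without separating anything new.

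## 3 Multiset Hölder stability

**Standing assumptions.** The set $\Omega\subseteq\mathbb R^d$ is compact and contains a line segment. After rescaling, it lies in the Euclidean unit ball. The domain is $(\mathcal S_{=n}(\Omega),W_1)$, and $p\geq1$, $R\geq1$, $k\geq0$. We assume $n\geq2k+2$, since otherwise a single round which pools $x$ and $-x$ already sorts scalar inputs. We put
$$\kappa=2k+1,\qquad N=\lceil n/\kappa\rceil,\qquad \gamma=\frac{\max\{N-R,0\}}{N-1},\qquad \alpha^*=1+\frac\gamma p .$$
Full proofs for this section are in Appendix B.

### 3.1 The limits of adaptivity

**Theorem 3.1.** *For every $(k,R)$-model $f$ there are a constant $C$ and pairs $X,X'$ at arbitrarily small distances $\epsilon>0$ such that*
$$\mathbb P_w\big(f(X;w)\neq f(X';w)\big)\le C\epsilon^\gamma .$$
*Consequently, $f$ is not $\alpha$ lower-Hölder in expectation for any $\alpha<\alpha^*$.*

**Proof idea: the counterweight example.** If a channel is affine on a cluster of points, pooling reveals only the sum of the cluster and its $k$ extreme points on each side. We place $k$ points at each end of the cluster and use one further point as a counterweight. The remaining points can then form a much smaller cluster at a random location, with the counterweight keeping the sum fixed.

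Each such nesting uses $\kappa$ points, so we can build $N-1$ levels, each smaller than the previous one by a factor of about $\epsilon^{1/(N-1)}$. The multisets $X$ and $X'$ differ only inside the last level. Each of the first $R-1$ rounds locates one level for free. The other $N-R$ levels must be hit by chance, and this has probability $O(\epsilon^\gamma)$.

### 3.2 Zoom ReLU

We now give a model which matches Theorem 3.1. For a scalar multiset $X$, a center $b$ and a half-width $h$, let $\sigma(X;b,h)$ be the result of applying $\mathrm{pool}_k$ to the five channels
$$\mathrm{ReLU}(b-x),\qquad \mathrm{ReLU}(b\pm h-x),\qquad -|b\pm h-x| .$$
Suppose the window $[b-h,b+h]$ contains a well-isolated cluster. Then the extreme points of the cluster, and the mean of its other points, are linear forms in $(b,h,\sigma)$. These forms come from a finite set $\mathcal L$, depending only on $n$ and $k$, which is specified in Appendix B.2.

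A *random scale* is a number $2^{2-J}$, where $\mathbb P(J=j)\propto(j+1)^{-2}$ for $j=0,1,\dots$. Draw independently a direction $a\sim S^{d-1}$ and, for each $r$, random scales $\tau_r,h_r$, a number $u_r\sim[-1,1]$ and a form $\ell_r\sim\mathcal L$. Starting from $e_0=0$, *zoom ReLU* computes
$$b_r=e_{r-1}+\tau_ru_r,\qquad s_r=\sigma(a\cdot X;b_r,h_r),\qquad e_r=\ell_r(b_r,h_r,s_r),$$
and outputs $(b_R,s_R)$. Each $b_r$ is an affine function of $s_1,\dots,s_{r-1}$ with bounded coefficients, so this is a $(k,R)$-model.

**Theorem 3.2.** *Let $R\le N$ and let $f$ be zoom ReLU. There is $c>0$ such that, for all $X,Y$ with $\delta=W_1(X,Y)>0$,*
$$\mathbb P_w\big(\|f(X;w)-f(Y;w)\|\geq c\delta\big)\geq\frac{c\,\delta^\gamma}{\log^{4R}(2+1/\delta)} .$$
*Consequently, $f$ is $\alpha$ lower-Hölder in expectation for every $\alpha>\alpha^*$.*

Since surplus rounds can be ignored, Theorems 3.1 and 3.2 show that $\alpha^*$ is the infimum of the achievable exponents for every $R$.

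**Proof idea.** We pick a point of $X$ near which $X$ and $Y$ differ, and order the points of $X$ by their distance from it. Grouping them $\kappa$ at a time divides the approach to this point into $N-1$ changes of scale. A pooling round can make any one of these changes at a logarithmic cost in probability. We spend $R-1$ rounds on the largest changes, and make the others by guessing.

Zoom ReLU can place a breakpoint very close to a previously computed quantity. The next result shows that standard initializations gain nothing from additional rounds.

**Proposition 3.3.** *Suppose that the biases of the hidden neurons of $\phi_1,\dots,\phi_R$ have bounded densities, and are independent of each other and of all other parameters. Then the model is not $\alpha$ lower-Hölder in expectation for any $\alpha<1+1/p$, whatever the value of $R$.*

### 3.3 From almost Lipschitz to Lipschitz

After $N$ rounds, zoom ReLU loses only the logarithmic factor incurred by guessing scales. When $k\geq1$, eliminating this loss can require almost twice as many rounds.

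**Theorem 3.4.** *Let $k\geq1$.*

1. *If $R<\lfloor n/(k+1)\rfloor$, no $(k,R)$-model is lower Lipschitz in expectation.*
2. *If $R\geq\lfloor n/(k+1)\rfloor$, some $(k,R)$-model with deterministic parameters is bi-Lipschitz.*

**Proof idea.** For the first part, we let all the nested clusters share their left endpoint. Their location is then known, but their scale is not, and each level uses only $k+1$ points. For the second part, we place an asymmetric V-shaped channel at the mean of each unresolved block of points. We show that this removes $k+1$ points from the block in every round.

**Summary.** For two rounds of sum and max pooling, which is the setting of adaptive ReLU, all three behaviors appear at small sizes. A bi-Lipschitz model exists for $n\le5$. For $n=6$, every exponent above $1$ is achievable but $1$ is not. For $n=7,8,9$ and $p=2$, the optimal exponent is $5/4$.

## 4 MPNN Hölder stability

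We consider MPNNs whose messages may depend on both endpoints of an edge, as in Gilmer et al. (2017). Starting from the input features $x_v^{(0)}=x_v\in\Omega$, a *$(k,R)$-MPNN* computes
$$x_v^{(r)}=\psi_r\Big(x_v^{(r-1)},\ \mathrm{pool}_k\{\!\{\phi_r(x_u^{(r-1)},x_v^{(r-1)})\mid u\in\mathcal N_v\}\!\}\Big),\qquad r=1,\dots,R.$$
The maps $\phi_r,\psi_r$ and their parameters are as in Definition 2.2.

We compare nodes $v,v'$ of graphs of maximal degree at most $n$ by the tree distance of depth one (Chuang & Jegelka, 2022),
$$TD^{(1)}(v,v')=\|x_v-x_{v'}\|+W_1^z\big(\{\!\{x_u\mid u\in\mathcal N_v\}\!\},\{\!\{x_u\mid u\in\mathcal N_{v'}\}\!\}\big).$$
Here $W_1^z$ is $W_1$ after padding both multisets to size $n$ with a fixed point $z\notin\Omega$.

**Theorem 4.1.** *Over all $(k,R)$-MPNNs, the infimum of the exponents $\alpha$ for which $v\mapsto x_v^{(R)}$ is $\alpha$ lower-Hölder in expectation with respect to $TD^{(1)}$ is $\alpha^*$. For $k\geq1$, the exponent $1$ is achievable if and only if $R\geq\lfloor n/(k+1)\rfloor$.*

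The proof is in Appendix C. Tree distances increase with the depth of the trees, so the negative statements also hold for all deeper tree distances.

## 5 Related work

**Hölder stability.** The closest work is Davidson & Dym (2025), who computed the exponents of ReLU summation, adaptive ReLU and sorting, each under a specific parameter distribution. Our bounds range over all architectures and distributions with a given number of rounds. Related in-expectation guarantees for monotone set functions appear in Sverdlov (2026).

**Injectivity and bi-Lipschitz stability.** Amir et al. (2023) observed that multisets with equal sums inside one linear region are not separated by summation. Lemma A.1 extends this observation to $\mathrm{pool}_k$. Reshef & Dym (2025) extended non-injectivity to one round of piecewise linear Janossy pooling. Wagstaff et al. (2019) and Syed et al. (2026) bound the dimension of the pooled vector, which we leave unrestricted. In proving Theorem 3.4 we use the sorting embedding of Balan et al. (2022), and the argument of Sverdlov et al. (2024) that injective piecewise linear maps are bi-Lipschitz on compact polytopes.

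**Rounds of interaction.** Narrowing a window over several passes goes back to the selection algorithms of Munro & Paterson (1980). Hiding one level per round is in the spirit of pointer chasing (Nisan & Wigderson, 1993), and we pass from random inputs to random parameters by averaging, as in Yao (1977). In streaming and communication problems the bottleneck is the amount of stored or transmitted data. Here it is the finite number of breakpoints of each channel.

## 6 Summary and Limitations

We determined the optimal lower-Hölder exponent of ReLU networks as a function of the multiset size, the pooling type and the number of rounds. Adaptivity always helps, but sum and max pooling need linearly many rounds to match one round of sorting.

For $1<R<N$ we do not determine whether $\alpha^*$ itself is attained. Our constants depend on $n$ and are not optimized, and the network in Theorem 3.4 may be very wide. We make no claims about training. The negative results use piecewise linearity, and do not cover smooth activations or softmax attention. For graphs, the optimal exponents with respect to deeper tree distances remain open.

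## A Definitions and notation

We write $A\gtrsim B$ if $A\geq cB$ for a constant $c>0$ independent of the input multisets. We abbreviate $s_{<r}=(s_1,\dots,s_{r-1})$. Scalar multisets are listed in increasing order, and
$$q_X(b)=\sum_i\mathrm{ReLU}(b-x_i).$$
The function $q_Y-q_X$ is continuous and piecewise linear, with integer slopes in $[-n,n]$. Its slope rises by one at each point of $Y$ and falls by one at each point of $X$, counted with multiplicity.

In the negative results we restrict the model to a segment in $\Omega$, which we identify affinely with $[-1,1]$. This changes distances by a constant factor. Since the architecture is fixed, there is $P\geq1$ such that $\phi_r(\cdot,s_{<r})$ has at most $P$ breakpoints on the segment, for all $r$, $s_{<r}$ and $w$.

Two multisets are *$I$-equivalent*, for a closed interval $I$, if they can be written as multiset unions $U\cup Z$ and $U\cup Z'$ such that:

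- $Z$ and $Z'$ lie in $I$ and have the same size and sum;
- each of $Z,Z'$ contains at least $k$ copies of each endpoint of $I$.

**Lemma A.1.** *If $X,X'$ are $I$-equivalent and $g$ is affine on $I$, then $\mathrm{pool}_k\,g(X)=\mathrm{pool}_k\,g(X')$.*

*Proof.* The sums agree because $g$ is affine on $I$. Each coordinate of $g$ attains its maximum over $I$ at an endpoint. Its $k$ largest values on $Z$, and on $Z'$, are therefore $k$ copies of this maximum. Together with the values on $U$, these determine the $k$ largest values on the whole multiset. ∎

## B Multiset proofs

### B.1 Proof of Theorem 3.1

By uniform Lipschitzness, the probability bound gives
$$\mathbb E\|f(X;w)-f(X';w)\|^p\le C'\epsilon^{p+\gamma},$$
which excludes every $\alpha<\alpha^*$. The probability bound is trivial when $\gamma=0$, so assume $R<N$.

**Step 1: nested intervals.** Fix an integer $M\geq2$ and put $\delta_j=(nM)^{-j}$. We choose random intervals $I_j=[c_j-\delta_j,c_j+\delta_j]$ for $j\le N-1$, starting from $I_0=[-1,1]$. Given $I_j$, divide $[c_j-\delta_j/n,c_j+\delta_j/n]$ into $M$ equal intervals, and choose $I_{j+1}$ uniformly among them.

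**Step 2: the multisets.** Put $n_j=n-(j-1)\kappa$. Since $n\geq(N-1)\kappa+1$, we have $n_{N-1}\geq2k+2$.

Let $X^{(1)}$ consist of $k$ copies of each endpoint of $I_1$, and $n_1-2k$ *free* points located at $c_1$. For $j<N-1$, obtain $X^{(j+1)}$ from $X^{(j)}$ by moving its $n_j-2k=n_{j+1}+1$ free points as follows:

- one point, the counterweight, moves to $c_j-n_{j+1}(c_{j+1}-c_j)$;
- $k$ points move to each endpoint of $I_{j+1}$;
- the other $n_{j+1}-2k$ points move to $c_{j+1}$, and only these remain free.

This preserves the sum. All moved points stay in $I_j$, because $|c_{j+1}-c_j|\le\delta_j/n$.

Let $X=X^{(N-1)}$. Obtain $X'$ from $X$ by moving two free points to the two endpoints of $I_{N-1}$. On the line, $W_1$ is the $L^1$ distance between counting functions, so
$$\epsilon=W_1(X,X')=2(nM)^{-(N-1)}.$$
For each $1\le j\le N-1$, both $X$ and $X'$ are $I_j$-equivalent to $X^{(j)}$, and $X^{(j)}$ depends only on $I_1,\dots,I_j$.

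**Step 3: simulating the transcript.** Fix $w$ and set $T_0=0$. For $r=1,\dots,R$, let $g_r=\phi_r(\cdot,\tilde s_{<r})$. Let $T_r$ be the least $j$ with $T_{r-1}<j<N$ such that $g_r$ is affine on $I_j$, and set
$$\tilde s_r=\mathrm{pool}_k\,g_r(X^{(T_r)}).$$
If there is no such $j$, set $T_r=N$, stop, and say that the simulation *fails*.

If it does not fail, Lemma A.1 and induction on $r$ show that $X$ and $X'$ both have transcript $(\tilde s_1,\dots,\tilde s_R)$. In that case $f(X;w)=f(X';w)$.

**Step 4: the probability of failure.** Fix a sequence $0=t_0<t_1<\dots<t_r=N$ with $r\le R$, and let $i\le r$. The intervals $I_1,\dots,I_{t_{i-1}}$ determine whether $T_1=t_1,\dots,T_{i-1}=t_{i-1}$. On this event they also determine $g_i$.

Conditionally on these intervals, $I_{t_i-1}$ is uniform among $M^{t_i-t_{i-1}-1}$ intervals with disjoint interiors. If $T_i=t_i>t_{i-1}+1$, the interior of $I_{t_i-1}$ contains a breakpoint of $g_i$. Hence the conditional probability of $T_i=t_i$ is at most
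$$P\,M^{-(t_i-t_{i-1}-1)}.$$
This bound also holds trivially when $t_i=t_{i-1}+1$.

Multiplying over $i$, the sequence occurs with probability at most $P^rM^{-(N-r)}\le P^RM^{-(N-R)}$. There are at most $2^N$ sequences. Thus, for every $w$, the probability over the intervals that $f(X;w)\ne f(X';w)$ is at most
$$2^NP^RM^{-(N-R)}=C\epsilon^\gamma,$$
where $C$ does not depend on $M$.

Averaging over $w$, some fixed choice of intervals satisfies the same bound for the probability over $w$. Letting $M\to\infty$ completes the proof. ∎

### B.2 Proof of Theorem 3.2

**The set $\mathcal L$.** Let $B=\{i_0+1,\dots,i_0+m\}$ be a nonempty set of consecutive indices. We say that $(b,h)$ *isolates $B$ in $X$* if $|x_i-b|\le h$ for $i\in B$ and $|x_i-b|\geq3h$ for $i\notin B$. In this case
$$\sum_{i\in B}x_i=2hi_0+m(b+h)-q_X(b+h)+q_X(b-h).$$

The points of $B$ are within $2h$ of both ends of the window, and all other points are at least $2h$ from both ends. So for $t\le\min\{k,m\}$, the $t$-th largest values of the channels $-|b-h-x|$ and $-|b+h-x|$ are, respectively,
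$$b-h-x_{i_0+t}\qquad\text{and}\qquad x_{i_0+m+1-t}-b-h.$$

Hence there are linear forms in $(b,h,\sigma)$, with coefficients depending only on $B$, which return the following whenever $B$ is isolated:

- if $m\le\kappa$, each of the points $x_i$, $i\in B$;
- if $m>\kappa$, each of the $k$ smallest and $k$ largest points of $B$, and the mean of the other points of $B$.

Let $\mathcal L$ consist of these forms, for all $B$, together with the form $b$.

**Setup.** First let $X\neq Y$ be scalar multisets in $[-1,1]$, and omit the projection. Choose $i_*$ with
$$\epsilon:=\max_i|x_i-y_i|=|x_{i_*}-y_{i_*}|.$$
Between $x_{i_*}$ and $y_{i_*}$, the slope of $q_Y-q_X$ has constant sign and absolute value at least one. So $|q_Y-q_X|\geq\epsilon/2$ at one of these two points, a fact also used by Davidson & Dym. Exchanging $X$ and $Y$ if necessary, we have
$$|q_Y(\xi)-q_X(\xi)|\geq\epsilon/2,\qquad \xi:=x_{i_*}.\tag{1}$$

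Let $D_1\le\dots\le D_n$ be the numbers $\max\{|x_i-\xi|,\epsilon\}$ in increasing order, and put $D_i=2$ for $i>n$. Define $\rho_j=D_{j\kappa+1}$, so that
$$\epsilon=\rho_0\le\rho_1\le\dots\le\rho_N=2.$$
Call $j\in\{1,\dots,N\}$ a *gap* if $\rho_j>32^\kappa\rho_{j-1}$.

Put $c_0=32^{-\kappa-1}/n$ and $\lambda=\log^{-2}(4/\epsilon)$. For every $t\in[\epsilon,4]$, a random scale falls in $[t,2t)$ with probability $\gtrsim\lambda$. Below, $b_r$ and $e_r$ denote the values computed on input $X$.

**Lemma B.1.** *Suppose $j$ is a gap and $|b-\xi|\le c_0\rho_j$. There is a set $B$ such that, with probability $\gtrsim\lambda$ over a random scale $h$, the pair $(b,h)$ isolates $B$ in both $X$ and $Y$. Moreover, $i_*\in B$, $|B|\le j\kappa$, and at most $2k$ indices $i\in B$ have $|x_i-\xi|>\rho_{j-1}$.*

*Proof.* The $\kappa$ ratios $D_{m+1}/D_m$, for $(j-1)\kappa<m\le j\kappa$, have product greater than $32^\kappa$. Take the largest $m$ in this range whose ratio exceeds $32$, and put $D=D_{m+1}$. Then $m\le n$ and $D\geq32^{-\kappa}\rho_j$.

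The set $B=\{i:|x_i-\xi|\le D_m\}$ consists of $m$ consecutive indices, including $i_*$. At least $(j-1)\kappa+1$ of its points are within $\rho_{j-1}$ of $\xi$, so at most $\kappa-1=2k$ are not. Every index outside $B$ has $|x_i-\xi|\geq D$.

Each of $D_m$, $\epsilon$ and $|b-\xi|$ is at most $D/32$. Therefore $x_i$ and $y_i$ are within $3D/32$ of $b$ for $i\in B$, and at least $30D/32$ from $b$ for $i\notin B$. Every $h\in[D/10,D/5)$ thus isolates $B$ in both multisets. Since $\epsilon\le D/10\le4$, this event has probability $\gtrsim\lambda$. ∎

**Lemma B.2.** *Condition on the parameters of all rounds before round $r$.*

1. *If $|e_{r-1}-\xi|\le\rho_i$ and $j\le i$, then $|b_r-\xi|\le c_0\rho_j$ with probability $\gtrsim\lambda\rho_j/\rho_i$ over $(\tau_r,u_r)$.*
2. *Given $b_r$ with $|b_r-\xi|\le c_0\rho_j$, where $j\geq1$, we have $|e_r-\xi|\le\rho_{j-1}$ with probability $\gtrsim\lambda$ over $(h_r,\ell_r)$.*

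*Proof.* (1) With probability $\gtrsim\lambda$ we have $\tau_r\in[2\rho_i,4\rho_i)$. Then $b_r$ is uniform on an interval of length at most $8\rho_i$ which contains $[\xi-c_0\rho_j,\xi+c_0\rho_j]$.

(2) Since $\mathcal L$ is finite, it suffices to find one suitable form. If $j$ is not a gap, then $c_0\rho_j\le\rho_{j-1}$, and the form $b$ is suitable.

Otherwise, condition on the event of Lemma B.1. If $|B|\le\kappa$, some form returns $\xi$ itself. Suppose $|B|>\kappa$. If one of the $2k$ extreme points of $B$ is within $\rho_{j-1}$ of $\xi$, take the form returning it. If none is, then by Lemma B.1 all the other points of $B$ are within $\rho_{j-1}$ of $\xi$. So is their mean, which is also returned by a form. ∎

**Approaching $\xi$.** The $N-1$ ratios $\theta_j=\rho_{j-1}/\rho_j$, for $2\le j\le N$, have product $\rho_1/2\geq\epsilon/2$. Let $j_1>\dots>j_{R-1}$ be the indices of the $R-1$ smallest ratios. The other $N-R$ ratios have geometric mean at least that of all $N-1$, so their product is at least $(\epsilon/2)^\gamma$.

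Put $j_0=N+1$ and $j_R=1$. Initially $|e_0-\xi|\le\rho_N$. In each round $r$, apply Lemma B.2(1) with $i=j_{r-1}-1$ and $j=j_r$. If $r<R$, follow it by Lemma B.2(2) with $j=j_r$. This gives
$$\mathbb P\big(|b_R-\xi|\le c_0\rho_1\big)\gtrsim\lambda^{2R-1}\prod_{r=1}^R\frac{\rho_{j_r}}{\rho_{j_{r-1}-1}}=\lambda^{2R-1}\prod_{\substack{2\le j\le N\\ j\notin\{j_1,\dots,j_{R-1}\}}}\theta_j\gtrsim\lambda^{2R-1}\epsilon^\gamma .$$

**The last round.** Condition on $|b_R-\xi|\le c_0\rho_1$. We claim that with probability $\gtrsim\lambda$ over $h_R$,
$$\|\sigma(X;b_R,h_R)-\sigma(Y;b_R,h_R)\|\gtrsim\epsilon.\tag{2}$$

If $1$ is not a gap, then $|b_R-\xi|\le\epsilon/(32n)$. Since $q_Y-q_X$ is $n$-Lipschitz, (1) gives $|q_Y(b_R)-q_X(b_R)|\geq\epsilon/4$, which implies (2).

If $1$ is a gap, Lemma B.1 isolates the same set $B\ni i_*$ in $X$ and $Y$, with $|B|\le\kappa$. One form in $\mathcal L$ then returns $x_{i_*}$ on $X$ and $y_{i_*}$ on $Y$. These differ by $\epsilon$, which again implies (2).

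On input $Y$ the network may use a different center $b_R'$. However, $\sigma$ is uniformly Lipschitz in the center, and the center is part of the output. Hence
$$\|f(X;w)-f(Y;w)\|\gtrsim|b_R-b_R'|+\|\sigma(X;b_R,h_R)-\sigma(Y;b_R',h_R)\|\gtrsim\epsilon$$
whenever (2) holds. The total probability of this event is $\gtrsim\epsilon^\gamma\log^{-4R}(4/\epsilon)$.

**General dimension.** By rotation invariance and a union bound, there is $c>0$ such that, with probability at least $1/2$ over $a$,
$$|a\cdot(x_i-y_j)|\geq c\|x_i-y_j\|\qquad\text{for all }i,j.$$
On this event the projected multisets have $\epsilon\geq c\delta/n$. The scalar bound is increasing in $\epsilon$, so the stated probability bound follows.

Finally, $\delta$ is bounded, so $\delta^{p+\gamma}\log^{-4R}(2+1/\delta)\gtrsim\delta^{\alpha p}$ for each $\alpha>\alpha^*$. ∎

### B.3 Proof of Proposition 3.3

Let $X$ consist of $k$ copies of each of $\pm\epsilon$ and $n-2k$ zeros. Obtain $X'$ by moving two zeros to $-\epsilon$ and $\epsilon$. These multisets are $[-\epsilon,\epsilon]$-equivalent and at distance $2\epsilon$.

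Let $L$ bound the Lipschitz constants in $x$ of all pre-activations. At the input $(0,s_{<r}(X))$, the pre-activation of a neuron of $\phi_r$ is its own bias plus a quantity independent of that bias. So with probability $1-O(\epsilon)$, all these pre-activations exceed $L\epsilon$ in absolute value.

On this event, every $\phi_r(\cdot,s_{<r}(X))$ is affine on $[-\epsilon,\epsilon]$. By Lemma A.1 and induction, the transcripts of $X$ and $X'$ agree. Thus $\mathbb E\|f(X;w)-f(X';w)\|^p=O(\epsilon^{p+1})$. ∎

### B.4 Proof of Theorem 3.4

**Part 1: too few rounds.** The assumption says that $n\geq(R+1)(k+1)$. We will choose positive numbers $t_1\le1$ and $t_{r+1}\le t_r/(k+1)$.

Let $Y^{(1)}$ consist of $k+1$ copies of $t_1$ and $n-k-1$ zeros. Obtain $Y^{(r+1)}$ from $Y^{(r)}$ by moving $k+1$ zeros to $t_{r+1}$, and one copy of $t_r$ to $t_r-(k+1)t_{r+1}$. Then $Y=Y^{(R)}$ has at least $k+1$ zeros. Obtain $Y'\ne Y$ by moving one zero and one copy of $t_R$ to $t_R/2$. For every $r\le R$, both $Y$ and $Y'$ are $[0,t_r]$-equivalent to $Y^{(r)}$.

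Define $g_r=\phi_r(\cdot,\tilde s_{<r})$ and $\tilde s_r=\mathrm{pool}_k\,g_r(Y^{(r)})$. The function $g_r$ depends only on $w$ and $t_1,\dots,t_{r-1}$. For every $w$, it is affine on $[0,t]$ once $t$ is small enough.

Given $\eta>0$, we can therefore choose $t_1,\dots,t_R$ successively, not depending on $w$, so that each $g_r$ is affine on $[0,t_r]$ with probability at least $1-\eta$. By Lemma A.1 and induction, $Y$ and $Y'$ have the same transcript with probability at least $1-R\eta$. If $L$ is the uniform Lipschitz constant of $f$, then
$$\mathbb E\|f(Y;w)-f(Y';w)\|^p\le R\eta L^p\,W_1(Y,Y')^p.$$
Since $\eta$ is arbitrary, $f$ is not lower Lipschitz in expectation.

**Part 2: enough rounds.** We may take $R=\lfloor n/(k+1)\rfloor\geq2$. We first treat scalar inputs.

*The network.* Fix a set $\Gamma$ of $n^2+2$ numbers greater than $n$, and put
$$g_{b,\beta}(x)=\max\{x-b,\ \beta(b-x)\}.$$
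Round 1 pools $x$ and $-x$. Each later round $r$ has a finite list of *centers* $b$, which are linear forms in $s_{<r}$ specified below. For each center, it pools $\mathrm{ReLU}(b-x)$, and also $-g_{b,\beta}(x)$ and $-g_{b,1/\beta}(x)$ for all $\beta\in\Gamma$. The output $F$ is the whole transcript.

*Blocks.* For an input $X$, we partition $\{1,\dots,n\}$ after each round into blocks of consecutive indices. The sum of each block will be given by a linear form in the transcript so far, drawn from a finite list independent of $X$. The centers of the next round are all the resulting forms for block means. In particular, the mean of every block of $X$ is a center in the next round.

After round 1, the first $k$ and last $k$ indices are singletons, and the other $n-2k$ indices form one block.

In a later round, consider a block $B=\{i+1,\dots,j\}$ with mean $b$. Its indices with $x_l=b$ become singletons. If other indices remain, they form nonempty sets
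$$B_-=\{l\in B:x_l<b\},\qquad B_+=\{l\in B:x_l>b\}.$$
The identity $q_X(b)=\sum_{l\le i}(b-x_l)+\sum_{l\in B_-}(b-x_l)$ gives a form for the sum over $B_-$, and hence one for the sum over $B_+$.

For $\beta\in\Gamma$, order all $n$ indices by increasing $g_{b,\beta}(x_l)$, breaking ties by increasing index. Call the first $k$ indices *revealed*. If $l\in B_+$ is revealed, then $b-x_l$ is an entry of the transcript. The indices of $B_+$ occur in increasing order, so its unrevealed indices form a final segment of $B_+$. We claim that
$$\text{at most }\max\{0,|B|-k-1\}\text{ indices of }B_+\text{ are unrevealed.}\tag{3}$$

Since $b$ is the mean of $B$, we have $x_j-b\le n(b-x_{i+1})<\beta(b-x_{i+1})$. So $j$ precedes every index $l\le i+1$. It also precedes every $l>j$. If some index of $B_+$ is unrevealed, then so is $j$, and all $k$ revealed indices lie in $B\setminus\{i+1\}$. As $i+1\notin B_+$, this proves (3).

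Using one fixed $\beta\in\Gamma$, we make the revealed indices of $B_+$ singletons, and keep the rest as one block. We treat $B_-$ by the mirror-image rule, using $g_{b,1/\beta}$. The forms for the new block sums depend on $X$ only through finitely many comparisons, so they again come from a finite list.

By (3), after round $R-1$ every block has size at most
$$n-2k-(R-2)(k+1)\le k+2.$$
We also record a property of this partition:

$(\ast)$ *If $l$ and $l+1$ lie in different blocks, then some center from rounds $2,\dots,R$ lies in $[x_l,x_{l+1}]$.*

Indeed, if either block is a singleton, its value is a center in round $R$. Otherwise, the two indices were separated into sets $B_-$ and $B_+$ by a center lying between their values.

*Injectivity.* Suppose $X\neq Y$ have the same transcript. They then have the same centers, and $H=q_Y-q_X$ vanishes at every center. Since their sums agree, $H$ also vanishes outside a bounded interval.

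The function $H$ is not identically zero. Exchanging $X$ and $Y$ if necessary, assume $\max H>0$. The slope of $H$ falls at its leftmost maximizer, which is therefore a point $x_l$ of $X$.

Let $B=\{i+1,\dots,j\}$ be the block of $X$ containing $l$ after round $R-1$, and let $b$ be its mean. Then $H(b)=0$, so $x_l\neq b$ and $B$ is not a singleton. Assume $x_l>b$; the other case is the mirror image. Since $k\geq1$, the index $n$ is a singleton, so $j<n$. By $(\ast)$, the function $H$ has a zero $b'\in[x_j,x_{j+1}]$. Thus $b<x_l<b'$.

We claim that $Y$ contains the multiset $\{\!\{x_t\mid t\in B_+\setminus\{j\}\}\!\}$. By (3) and $|B|\le k+2$, these indices are revealed in round $R$ for every $\beta\in\Gamma$.

The ordering of $X$ depends on $\beta$ only through comparisons with the ratios $(x_t-b)/(b-x_{t'})$, where $x_{t'}<b<x_t$. There are at most $n^2/4$ such ratios, and the same holds for $Y$. So at most $n^2+1$ pairs of orderings occur, and two distinct $\beta,\beta'\in\Gamma$ give the same pair.

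Let $t\in B_+\setminus\{j\}$, and let $y$ be the point of $Y$ which occupies the position that $x_t$ occupies in $X$. Equality of transcripts gives
$$g_{b,\beta}(y)=g_{b,\beta'}(y)=x_t-b>0.$$
Since $\beta\neq\beta'$, this forces $y>b$, and then $y=x_t$. Distinct $t$ occupy distinct positions, which proves the claim.

All points of $X$ in $(b,b')$ have indices in $B_+$. By the claim, the slope of $H$ falls by at most one in total on $(b,b')$. But $H(b)=H(b')=0<H(x_l)$ and the slopes are integers, so the slope must fall from at least $1$ to at most $-1$. This contradiction proves that $F$ is injective.

*Bi-Lipschitzness.* We follow Sverdlov et al. (2024). The pairs of sorted vectors in $[-1,1]^n$ form a compact polytope. Divide it into finitely many polytopes on which both $\|F(x)-F(y)\|_1$ and $\|x-y\|_1$ are affine. By injectivity, there is $c>0$ such that the first function is at least $c$ times the second at each of the finitely many vertices. Taking convex combinations extends this inequality to all pairs. The upper Lipschitz bound is immediate.

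For general $d$, Balan et al. (2022) prove that there are finitely many unit vectors $a_t$ for which $X\mapsto(\mathrm{sort}(a_t\cdot X))_t$ is bi-Lipschitz. Applying $F$ to all these projections in parallel gives the required $(k,R)$-model. ∎

## C MPNN proofs

**Proof of Theorem 4.1.** For the negative statements, consider a star with $n$ leaves and a fixed feature at the center. Let $X$ be the multiset of leaf features, and let $s_r$ be the vector pooled at the center in layer $r$.

By induction, the state of the center after layer $r$ is a ReLU network in $s_1,\dots,s_r$. The state of a leaf with feature $x$ is a ReLU network in $(x,s_{<r})$. These networks have fixed sizes and bounded weights. The final state of the center is therefore a $(k,R)$-model of $X$. The distance $TD^{(1)}$ between the centers of two such stars equals $W_1$, so Theorem 3.1 and Theorem 3.4(1) apply.

For the positive statements, fix $\alpha>\alpha^*$. If $k\geq1$ and $R\geq\lfloor n/(k+1)\rfloor$, we also allow $\alpha=1$. For every $1\le n'\le n$ there is a $(k,R)$-model on $\mathcal S_{=n'}(\Omega)$ which is $\alpha$ lower-Hölder in expectation. For $n'\le\kappa$, one round of sorting suffices. For larger $n'$, use Theorem 3.2 or Theorem 3.4(2), noting that $\alpha^*$ and $\lfloor n/(k+1)\rfloor$ are nondecreasing in $n$. Embed these models in a common architecture, and draw $n'\sim\{1,\dots,n\}$ as part of the parameters.

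Each node keeps its initial feature and computes its degree by pooling the constant $1$. It also runs the chosen model on the initial features of its neighbors, one round per layer. This is possible because the messages it receives may depend on the transcript stored in its own state.

If two nodes have different degrees, their outputs differ by at least one, which suffices because $TD^{(1)}$ is bounded. If they have the same positive degree, the model for that degree is drawn with probability $1/n$, and it controls the neighborhood term of $TD^{(1)}$. For two isolated nodes this term vanishes. The remaining term $\|x_v-x_{v'}\|$ is controlled by the retained features, since $\alpha\geq1$ and $\Omega$ is bounded. ∎
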